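# Sharp Robustness Bounds for Top-k Stability Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Top-k stability selection scores a feature by averaging its k largest selection probabilities over a grid of m regularization values. It was proposed as a score that withstands perturbation of the data better than the maximum used in the original stability selection. Its theory, however, concerns only false selections. How often does deleting one of n samples move the score by ε, and how does the answer depend on k?

In this paper we determine the worst case up to absolute constants. On a fixed data set, the probability is of order m/(knε²), capped at one. Averaging therefore gains a factor k, and the maximum can be completely unstable. For i.i.d. samples the order is
$$\frac1n\Big[\frac1{\varepsilon^2}+k\log\Big(1+\frac1{k\varepsilon}\Big)\log\frac mk\Big],$$
again capped at one. The upper bound holds for every distribution and every base selector. It reduces the linear dependence on m given by existing bagging theory to a logarithmic one. On grids with at most exp(1/ε) points, every k has the same worst-case order as a single selection probability. On much larger grids, averaging can make the score less robust. We also give a sharp bound for the whole score vector that does not involve the number of features, and a bound that does not involve the grid. Finally, we show that the Lasso can realize any pattern of selections across subsamples and grid points, so it attains both rates.

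## 1 Introduction

A feature ranking used to interpret a risk model should not depend heavily on any one patient record. Stability selection [9] runs a sparse learning method on many half-samples, records how often each feature is chosen at each regularization value, and scores the feature by the largest of these frequencies. Zhou, Sun, Liu, Hu and Ye [16] replaced the largest frequency by the average of the k largest. They gave two reasons: fewer false selections, and a ranking that changes less when the data change. False selections have a substantial theory [9, 10, 12, 16]. To our knowledge, the second reason has not been analyzed.

The closest results concern bagging. Soloff, Barber and Willett [13] proved that a half-sample average of any $[0,1]$-valued statistic moves by $\varepsilon$ for at most a fraction $1/(4(n-1)\varepsilon^2)$ of single deletions, and that this order is optimal. This settles the case of one regularization value. Their Hilbert space extension [14] applies to all $m$ frequencies together, and gives a bound of order $m/(kn\varepsilon^2)$ for the top-k score. Later work treats more general ensembles [2] and turns stable scores into stable selections and rankings [1, 7]. Sun and Melikechi [15] study the agreement of selections across independent data sets, including for the maximum rule. Their guarantees for that problem are informative when subsamples are much smaller than $n$.

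The top-k score is not a bagged statistic, because the full data decide which k frequencies are averaged. We determine the cost of this choice. The main findings are:

- **Logarithmic cost under sampling.** The factor $m/k$ is unavoidable on fixed data. For i.i.d. data it is replaced by an additive term that is logarithmic in $m/k$, whose exact order we find for every k. The worst case is not monotone in k.
- **Dimension-free and grid-free guarantees.** The whole ranking is controlled by the sparsity of the base selector. The grid size can also be replaced by the number of times a feature enters or leaves the model.
- **No advantage for the Lasso.** Both single-feature worst cases occur with the ordinary Lasso, on any prescribed grid.

The logarithm has a precedent in Boppana's theorem that a DNF formula with $m$ terms has average sensitivity $O(\log m)$ [4], and our main lower bound is modeled on the tribes function [3]. The upper bounds use the deletion inequality of [13], Hoeffding's method of averaging over sample splits [5], and a version of the level-1 inequality [11].

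Section 2 gives two examples that show the difficulty. Section 3 states the bounds, Section 4 describes the instances attaining them, and Section 5 concludes. All proofs are in the appendices.

## 2 Motivating Examples

Take a fixed cohort of $n$ patients and a grid with $m=n$. Suppose a feature is selected at the $j$th grid point exactly when patient $j$ is absent from the subsample. Every selection probability is about $1/2$. Deleting any patient raises one of them to $1$. Thus every deletion moves the maximum by about $1/2$, while the top-k score moves by at most about $1/(2k)$.

This selector was tailored to the cohort. Now fix the selector first and sample the patients independently. Divide the population into $n$ equally likely strata, and select the feature at the $j$th grid point exactly when the subsample misses stratum $j$. With probability at least $1/e$, the deleted patient is alone in a stratum. One selection probability then jumps from about $1/2$ to $1$. Yet the maximum almost never moves, because some other stratum is already empty.

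So even under i.i.d. sampling, the vector of selection probabilities is unstable in the supremum norm. A good bound must use the fact that the score reads only the largest coordinates.

## 3 Robustness of the Top-k Score

**3.1 Setting.** Let $T=(Z_1,\dots,Z_n)$ be the data and let $b=\lfloor n/2\rfloor$. Let $\Lambda$ be a fixed grid of $m$ positive values, and let $1\le k\le m$. For a subsample $D$ of size $b$, the base selector returns sets $\hat S^\lambda(D)\subseteq\{1,\dots,p\}$. It is measurable, ignores the order of the samples, and may be randomized. Write $h_f^\lambda(D)$ for the probability, over its internal randomness, that $f\in\hat S^\lambda(D)$.

Subsets of a data set are taken by index, and $\operatorname{avg}$ denotes a uniform average. For a data set $A$ with $|A|\ge b$, the selection probability and the top-k score are
$$\Pi_f^\lambda(A)=\operatorname*{avg}_{D\subseteq A,\ |D|=b}h_f^\lambda(D),\qquad 
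\mathcal S_k(f;A)=\max_{K\subseteq\Lambda,\ |K|=k}\ \frac1k\sum_{\lambda\in K}\Pi_f^\lambda(A).$$
As in [13], the subsample size stays equal to $b$ when a sample is deleted.

DEFINITION 1. (INSTABILITY) *The instability of feature $f$ at tolerance $\varepsilon$ is*
$$\delta_f(T)=\frac1n\,\#\big\{i:\ |\mathcal S_k(f;T\setminus i)-\mathcal S_k(f;T)|\ge\varepsilon\big\}.$$

Throughout, $n\ge128$ and $0<\varepsilon\le1$. Logarithms are natural, and $c,C,\varepsilon_0$ denote positive absolute constants.

**3.2 Theoretical Analysis.** We begin with fixed data. The upper bound here follows directly from [13, 14]. The lower bound shows that it cannot be improved without a sampling assumption.

THEOREM 3.1. (FIXED DATA) *For every selector and every $T$,*
$$\delta_f(T)\le \frac{m}{4k(n-1)\varepsilon^2}.$$
*For all $n,\Lambda,k$ and $\varepsilon\le\varepsilon_0$, there is a data set on which the Lasso has $\delta_f(T)\ge c\min\{1,\,m/(kn\varepsilon^2)\}$.*

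Our main result concerns sampled data. Define
$$\Gamma=\min\Big\{1,\ \frac1n\Big[\frac1{\varepsilon^2}+k\log\Big(1+\frac1{k\varepsilon}\Big)\log\frac mk\Big]\Big\}.$$

THEOREM 3.2. (I.I.D. DATA) *For every selector and i.i.d. samples from any distribution,*
$$\mathbb E\,\delta_f(T)\le C\,\Gamma .$$
*For all $n,\Lambda,k$ and $\varepsilon\le\varepsilon_0$, there is a distribution under which the Lasso has $\mathbb E\,\delta_f(T)\ge c\,\Gamma$.*

Since $k\log(1+1/(k\varepsilon))\le1/\varepsilon$, the first term dominates whenever $m\le e^{1/\varepsilon}$. In this range the original maximum has the same worst-case order as a single selection probability, and no choice of k improves that order.

On larger grids, averaging can do harm. Suppose $\log m\ge\varepsilon^{-2}$ and $n\ge\varepsilon^{-1}\log m$. The order is $\log(1/\varepsilon)\log m/n$ for $k=1$, and $\varepsilon^{-1}\log m/n$ for $k=\lceil1/\varepsilon\rceil$. Hence there is a Lasso problem on which the top-k score moves more often than the maximum, by a factor of at least $c/(\varepsilon\log(1/\varepsilon))$.

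The upper bound uses only that each $h_f^\lambda$ takes values in $[0,1]$. It therefore applies to the maximum, or the top-k average, of any $m$ half-sample averages of such statistics.

To control a ranking we need all features at once. For an i.i.d. sample $D$ of size $b$, let $u_\Lambda=\mathbb E\big|\bigcup_{\lambda}\hat S^\lambda(D)\big|$. This is the sparsity parameter used in the false selection bounds of [9, 16].

THEOREM 3.3. (ALL FEATURES) *For every selector and i.i.d. samples,*
$$\mathbb E\sum_{f=1}^p\delta_f(T)\le\frac{u_\Lambda}{b}\Big[\frac3{\varepsilon^2}+\frac5\varepsilon\log\frac mk\Big].\tag{3.1}$$
*Conversely, let $n^{-1/2}\le\varepsilon\le\varepsilon_0$, let $\log(m/k)\le n$, and let $u\ge1$ be an integer. Then some distribution and some randomized selector with $u_\Lambda\le u$ make the left side at least $c\,(u/n)[\varepsilon^{-2}+\varepsilon^{-1}\log(m/k)]$.*

The right side of (3.1) also bounds the probability that a random deletion moves any score by $\varepsilon$. Outside that event, no two features whose scores differ by at least $2\varepsilon$ exchange ranks, and no feature at distance at least $\varepsilon$ from a threshold crosses it. In this bound a larger k helps, but only through $\log(m/k)$.

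The last bound applies to arbitrarily fine grids. Write $\Lambda=\{\lambda_1>\dots>\lambda_m\}$.

THEOREM 3.4. (ARBITRARY GRIDS) *Suppose that $\sum_{j<m}|h_f^{\lambda_{j+1}}(D)-h_f^{\lambda_j}(D)|\le\nu$ for every $D$, where $\nu\ge1$. Then for i.i.d. samples and all $m,k$,*
$$\mathbb E\,\delta_f(T)\le\frac Cn\Big[\frac1{\varepsilon^2}+\frac{\log\nu}{\varepsilon}\Big].$$

For example, suppose that on every subsample the Lasso solution is unique and has at most $q$ nonzero entries at each grid point. For a fixed sign vector, the optimality conditions are convex in the coefficients and $\lambda$ jointly. Each sign vector therefore occupies an interval of the path (see also [8]), and we may take $\log\nu=q\log(2p+1)$.

In practice each probability is estimated from $\beta$ independent subsamples. By Hoeffding's inequality, the upper bounds then hold at tolerance $3\varepsilon$, with an additional failure probability of $4m e^{-2\beta\varepsilon^2}$ per feature.

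## 4 Worst-Case Instances

**4.1 The Lasso.** Call a family of functions $h^\lambda$, $\lambda\in\Lambda$, from the $b$-subsets of $[N]=\{1,\dots,N\}$ to $\{0,1\}$ a *pattern*. Mairal and Yu [8] showed that one Lasso path can have exponentially many pieces. We need to prescribe the paths on all subsamples simultaneously.

THEOREM 4.1. (LASSO REALIZATION) *Let $N\ge b\ge3$. For every grid and every pattern there are $X\in\mathbb R^{N\times p}$ and $y\in\mathbb R^N$, with $p=1+m\binom Nb$, having the following property. For every $b$-subset $D$ and every $\lambda\in\Lambda$, each minimizer of*
$$\tfrac12\|y_D-X_Dw\|_2^2+\lambda\|w\|_1$$
*has $w_1\ne0$ if and only if $h^\lambda(D)=1$.*

It is therefore enough to prove the lower bounds in Theorems 3.1 and 3.2 for patterns.

**4.2 Comparison of Rates.** Table 1 lists the results. The term $\varepsilon^{-2}$ comes from a majority vote among about $\varepsilon^{-2}$ samples, as in [13].

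*Table 1: Worst-case number of deletions that move one score by $\varepsilon$, up to constants and capped at $n$.*

| Score | Fixed data | I.i.d. data (expected) |
|---|---|---|
| One grid point | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $k=1$ | $m\,\varepsilon^{-2}$ | $\varepsilon^{-2}+\log(1/\varepsilon)\log m$ |
| $k\le1/\varepsilon$ | $(m/k)\,\varepsilon^{-2}$ | $\varepsilon^{-2}+k\log(e/(k\varepsilon))\log(m/k)$ |
| $k\ge1/\varepsilon$ | $(m/k)\,\varepsilon^{-2}$ | $\varepsilon^{-2}+\varepsilon^{-1}\log(m/k)$ |

For the logarithmic term, each grid point receives a random list of forbidden $r$-tuples of samples. The feature is selected when the subsample contains none of them. The top of the path consists of the rare lists that the data avoid entirely. A new sample completes a tuple in such a list with probability about $r\log(m/k)/n$, and this lowers one selection probability by about $2^{-r}$. Averaging over several lists makes each loss smaller but makes a loss more likely. Balancing the two effects gives the dependence on k.

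## 5 Conclusion

We determined the worst-case effect of deleting a sample on the top-k stability score. Averaging gains a factor k on fixed data. Under i.i.d. sampling the maximum is already robust, and averaging does not improve the worst-case order on grids of moderate size.

These are worst-case statements for a fixed grid, and they do not rule out gains from averaging on particular data. Our Lasso instances use exponentially many unstandardized features. It remains to determine the rates for designs with polynomially many features, and for grids chosen from the full data.

## Appendix A: Proofs of the Upper Bounds

We first record a standard estimate. The membership indicators $\xi_i$ of a uniformly random subset of fixed size are negatively associated [6]. Thus $\mathbb E\prod_i g_i(\xi_i)\le\prod_i\mathbb E g_i(\xi_i)$ for nonnegative $g_i$ that are all increasing or all decreasing. For real $d_i$, separate the positive and negative coefficients by Cauchy–Schwarz and apply Hoeffding's lemma. This gives
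$$\mathbb E\exp\Big(t\sum_i d_i(\xi_i-\mathbb E\xi_i)\Big)\le\exp\Big(\frac{t^2}4\sum_i d_i^2\Big).\tag{A.1}$$

The first inequality below is the argument of [13]. The second is a level-1 inequality for subsets of fixed size.

LEMMA A.1. *Let $|A|=j>a\ge1$, and let $g$ map the $a$-subsets of $A$ to $[0,1]$. Let $G(B)$ be its average over the $a$-subsets of $B$. Put $G=G(A)$ and $d_i=G(A\setminus i)-G$. Then $\sum_i d_i=0$, and*
$$\operatorname*{avg}_i d_i^2\le\frac{a\,G(1-G)}{(j-a)(j-1)},\qquad
\operatorname*{avg}_i d_i^2\le\frac{j}{(j-a)^2}\,G^2\log\frac1G .$$

**Proof:** The identity follows by double counting. Assume $\sigma^2=\sum_i d_i^2>0$. Let $D$ be a uniform $a$-subset and let $Y=\sum_{i\notin D}d_i$. Then
$$\mathbb EY=0,\qquad \mathbb EY^2=\frac{a(j-a)}{j(j-1)}\sigma^2,\qquad \mathbb E[g(D)Y]=\frac{j-a}{j}\sigma^2 .$$
Cauchy–Schwarz and $\operatorname{Var}g\le G(1-G)$ give the first bound.

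For the second, put $x=\mathbb E[gY]/G$. Jensen's inequality under the density $g/G\le1/G$, together with (A.1), gives $tx\le\log(1/G)+t^2\sigma^2/4$. Taking $t=2x/\sigma^2$ yields $x^2\le\sigma^2\log(1/G)$, which is the claim. $\square$

**Proof of Theorem 3.1 (upper bound):** The top-k average is $k^{-1/2}$-Lipschitz in the Euclidean norm. By Lemma A.1, each of the $m$ probabilities has mean squared change at most $1/(4(n-1))$. Apply Markov's inequality. $\square$

For the rest of this appendix the samples are i.i.d. We fix $f$ and omit $f$ and $k$ from the notation. Let $R=T\setminus n$, and let $\mathbb E_z$ denote expectation over a fresh sample $z$. By exchangeability, $\mathbb E\delta=P_++P_-$, where
$$P_+=P\big(\mathcal S(T)-\mathcal S(R)\ge\varepsilon\big),\qquad P_-=P\big(\mathcal S(R)-\mathcal S(T)\ge\varepsilon\big).$$
Let $\theta=\mathbb E\,\mathcal S(D)\le1$ for a sample $D$ of size $b$. The top-k average is convex, so $\mathbb E\mathcal S(T)$ and $\mathbb E\mathcal S(R)$ are at most $\theta$.

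To bound $P_+$, fix $T$ and let $g$ be the average of $h^\lambda$ over a top-k set for $T$. Then $\mathcal S(T)-\mathcal S(T\setminus i)\le G(T)-G(T\setminus i)$, and Lemma A.1 gives
$$P_+\le\theta/(b\varepsilon^2).\tag{A.2}$$

The term $P_-$ measures the harm that a fresh sample does at grid points chosen using $R$. We compare it with the harm done by samples held out from $R$. Set
$$a=b+\lfloor b/2\rfloor,\qquad s_0=n-1-a,\qquad\text{so that}\qquad 2b/5\le b/2-1\le s_0\le b .$$
For $|A|\ge b$ define
$$\eta^\lambda(A,z)=\Pi^\lambda(A)-\operatorname*{avg}_{D'\subseteq A,\ |D'|=b-1}h^\lambda(D'\cup z).$$
Splitting subsamples according to whether they contain $z$ shows that
$$\Pi^\lambda(A)-\Pi^\lambda(A\cup z)=\frac b{|A|+1}\,\eta^\lambda(A,z).\tag{A.3}$$
For $|A|\ge a$ define
$$W^\lambda(A,z)=\operatorname*{avg}_{A'\subseteq A,\ |A'|=a}\big(\eta^\lambda(A',z)-\varepsilon\big)_+ .$$
Then $0\le W^\lambda(A,z)\le\Pi^\lambda(A)$. Since $\eta^\lambda(A,z)$ is the average of the $\eta^\lambda(A',z)$, we also have $W^\lambda\ge\eta^\lambda-\varepsilon$.

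Let $K$ be the top-k set for $R$, with ties broken by grid order. If $\mathcal S(R)-\mathcal S(T)\ge\varepsilon$, then (A.3) gives $\sum_{\lambda\in K}\eta^\lambda(R,Z_n)\ge2k\varepsilon$. Hence
$$P_-\le P\Big(\sum_{\lambda\in K}W^\lambda(R,Z_n)\ge k\varepsilon\Big).\tag{A.4}$$

LEMMA A.2. *Let $a\le j\le n-2$. The average of $W^\lambda(A,Z_i)$ over $j$-subsets $A\subset R$ and $i\in R\setminus A$ is at most $\Pi^\lambda(R)/(b\varepsilon)$.*

**Proof:** This equals the average of $(\eta^\lambda(B\setminus i,Z_i)-\varepsilon)_+$ over $(a+1)$-subsets $B\subseteq R$ and $i\in B$. Use $(x-\varepsilon)_+\le x^2/(4\varepsilon)$, then (A.3) and Lemma A.1. For fixed $B$, the average over $i$ is at most
$$\frac{\Pi^\lambda(B)}{4b\varepsilon}\cdot\frac{a+1}{a}\cdot\frac{a+1}{a+1-b}\le\frac{\Pi^\lambda(B)}{4b\varepsilon}\cdot\frac43\cdot3 .$$
Averaging over $B$ completes the proof. $\square$

LEMMA A.3. *Let $1\le s\le s_0$. For data sets $A$ of size $n-1-s$, let $0\le\varphi^\lambda(A,z)\le\omega^\lambda(A)\le1$ be fixed measurable functions. Averaging over such subsets of $R$, put*
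$$\bar\omega^\lambda=\operatorname*{avg}_A\omega^\lambda(A),\quad F^\lambda=\operatorname*{avg}_A\mathbb E_z\varphi^\lambda(A,z),\quad I^\lambda=\operatorname*{avg}_A\operatorname*{avg}_{i\in R\setminus A}\varphi^\lambda(A,Z_i).$$
*Let $K$ index $k$ largest values of $\bar\omega^\lambda$, with ties broken in any way depending on $R$. Then*
$$\mathbb E\sum_{\lambda\in K}\Big(\frac{F^\lambda}2-I^\lambda\Big)\le\frac{\log(m/k)}s\ \mathbb E\sum_{\lambda\in K}\bar\omega^\lambda .$$

**Proof:** Fix $\lambda$ and set
$$X(A)=\sum_{i\in R\setminus A}\Big(\tfrac12\mathbb E_z\varphi(A,z)-\varphi(A,Z_i)\Big).$$
If $\omega(A)=0$, then $X(A)=0$, and we read $\omega e^{X/\omega}$ as zero. Otherwise, independence of the held-out samples and $e^{-x}\le1-x/2$ on $[0,1]$ give
$$\mathbb E\big[e^{X(A)/\omega(A)}\,\big|\,A\big]\le1.\tag{A.5}$$
The average of $X(A)$ is $\bar X=s(F/2-I)$. Jensen's inequality, with weights proportional to $\omega(A)$, gives
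$$\mathbb E\big[\bar\omega e^{\bar X/\bar\omega}\big]\le\operatorname*{avg}_A\mathbb E\big[\omega(A)e^{X(A)/\omega(A)}\big]\le\mathbb E\bar\omega .$$
Every real $y$ satisfies $y\le\log(m/k)-1+(k/m)e^y$. Therefore
$$\sum_{\lambda\in K}\bar X^\lambda\le\Big(\log\frac mk-1\Big)\sum_{\lambda\in K}\bar\omega^\lambda+\frac km\sum_{\lambda\in\Lambda}\bar\omega^\lambda e^{\bar X^\lambda/\bar\omega^\lambda}.$$
Take expectations and use $(k/m)\sum_\Lambda\bar\omega^\lambda\le\sum_K\bar\omega^\lambda$. $\square$

**Proof of Theorem 3.3 (upper bound):** Apply Lemma A.3 with $s=s_0$, $\omega^\lambda=\Pi^\lambda$ and $\varphi^\lambda=W^\lambda$. Then $\bar\omega^\lambda=\Pi^\lambda(R)$ and $F^\lambda=\mathbb E_zW^\lambda(R,z)$. Lemma A.2 bounds $I^\lambda$, so
$$\mathbb E\sum_{\lambda\in K}W^\lambda(R,Z_n)\le2k\theta\Big[\frac1{b\varepsilon}+\frac{\log(m/k)}{s_0}\Big].$$
Markov's inequality in (A.4), combined with (A.2), gives
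$$\mathbb E\delta\le\frac\theta b\Big[\frac3{\varepsilon^2}+\frac5\varepsilon\log\frac mk\Big].\tag{A.6}$$
For feature $f$ we have $\theta\le P(f\in\bigcup_\lambda\hat S^\lambda(D))$. Summing over $f$ proves (3.1). $\square$

When $k\varepsilon<1$, Markov's inequality is wasteful, because values of $W$ far above $k\varepsilon$ should count only once. We therefore truncate $W$ with a concave function. Jensen's inequality then points the wrong way, and the next lemma replaces it.

LEMMA A.4. *Let $0<\tau\le1$, $L=\log(e/\tau)$ and $\psi(x)=x/(x+\tau)$. If $1\le s\le b/(64L)$, then for all $\lambda$ and $z$,*
$$\operatorname*{avg}_{A\subset R,\ |A|=n-1-s}\psi\big(W^\lambda(A,z)\big)\ge\tfrac12\,\psi\big(W^\lambda(R,z)\big).$$

**Proof:** For $x,y\ge0$,
$$\psi(y)-\psi(x)-\psi'(x)(y-x)=-\frac{\tau(y-x)^2}{(x+\tau)^2(y+\tau)}\ge-\frac{(y-x)^2}{(x+\tau)^2}.$$
Let $|A|=j\in[n-s,n-1]$, so that $j\le2b$ and $j-a\ge b/4$. Put $x=W^\lambda(A,z)$ and suppose $x>0$. The second bound in Lemma A.1 applies to $W^\lambda(\cdot,z)$ and gives
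$$\operatorname*{avg}_{i\in A}\psi\big(W^\lambda(A\setminus i,z)\big)\ge\psi(x)-\frac{32}b\psi(x)^2\log\frac1x\ge\Big(1-\frac{32L}b\Big)\psi(x).$$
The last step uses $\psi(x)\log(1/x)\le\log(1/\tau)+\psi(x)\tau/x\le L$. The resulting inequality is trivial for $x=0$. Iterate it $s$ times and use $(1-32L/b)^s\ge1/2$. $\square$

**Proof of Theorem 3.2 (upper bound):** If $k\varepsilon\ge1$, then $k\log(1+1/(k\varepsilon))\ge(\log2)/\varepsilon$, and (A.6) suffices.

Otherwise let $\tau=k\varepsilon$. Then $L\le1/\varepsilon$ and $L\le3\log(1+1/\tau)$. If $b<64L$, then $1/(b\varepsilon^2)\ge1/64$ and the bound is trivial. So assume $b\ge64L$ and take $s=\lfloor b/(64L)\rfloor\ge b/(128L)$.

Apply Lemma A.3 with $\omega^\lambda=1$ and $\varphi^\lambda=\psi(W^\lambda)$. All weights are tied, so the top-k set $K$ for $R$ is admissible. Lemma A.4 gives $\mathbb E_z\psi(W^\lambda(R,z))\le2F^\lambda$. Lemma A.2 and $\psi(x)\le x/\tau$ give $I^\lambda\le1/(\tau b\varepsilon)$.

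The function $\psi$ is increasing and subadditive, so the event in (A.4) implies $\sum_K\psi(W^\lambda(R,Z_n))\ge1/2$. Hence
$$P_-\le4\,\mathbb E\sum_{\lambda\in K}F^\lambda\le8k\Big[\frac1{\tau b\varepsilon}+\frac{\log(m/k)}s\Big]\le\frac8{b\varepsilon^2}+\frac{1024\,kL}{b}\log\frac mk .$$
Together with (A.2), this completes the proof. $\square$

**Proof of Theorem 3.4:** We use the following observation twice. Suppose the gaps of the grid carry nonnegative weights with total at most $V$. Rounding the cumulative weight cuts the grid into at most $1+V/\gamma$ consecutive blocks, each of internal weight at most $\gamma$.

For $|A|=a$, let $\chi(A)=P_z(\max_\lambda W^\lambda(A,z)>0)$. We first bound its mean. Fix a data set $B$ of size $a+1$. Give gap $j$ the weight $\operatorname{avg}_{D\subseteq B}|h^{\lambda_{j+1}}(D)-h^{\lambda_j}(D)|$, and take $\gamma=\varepsilon/4$. There are at most $5\nu/\varepsilon$ blocks.

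Within a block, let $h^*=\max_\lambda h^\lambda$, with subset averages $\Pi^*$. Then $\Pi^\lambda\le\Pi^*$ and $\Pi^*(B)\le\Pi^\lambda(B)+\varepsilon/4$. If $W^\lambda(B\setminus i,Z_i)>0$, then (A.3) gives $\Pi^\lambda(B\setminus i)-\Pi^\lambda(B)>\varepsilon/2$, and so $\Pi^*(B\setminus i)-\Pi^*(B)>\varepsilon/4$. By Lemma A.1, this holds for at most a fraction $8/(b\varepsilon^2)$ of the indices $i$. Summing over blocks and using exchangeability,
$$\mathbb E\chi(A)\le40\nu/(b\varepsilon^3).$$

Now fix $A\subset R$ with $|A|=a$. For each $z$, the path $\lambda\mapsto W^\lambda(A,z)$ has total variation at most $2\nu$. The gap weights $\mathbb E_z|W^{\lambda_{j+1}}-W^{\lambda_j}|$ therefore total at most $2\nu\chi(A)$. Take $\gamma=1/s_0$, and within each block let $W_*=\min_\lambda W^\lambda$. Then $W_*\le W^\lambda$ and $\mathbb E_zW^\lambda\le\mathbb E_zW_*+1/s_0$.

Define $X^\lambda(A)$ and $X_*(A)$ from these functions as in Lemma A.3, with $s=s_0$ and $\omega=1$. We have $X^\lambda\le X_*+1/2$. The blocks depend only on $A$, so (A.5) applies to each $X_*$. Jensen's inequality gives
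$$\mathbb E\max_\lambda X^\lambda(A)\le\tfrac12+\mathbb E\log\big(1+2\nu s_0\chi(A)\big)\le\tfrac12+\log(1+80\nu^2/\varepsilon^3).$$
Averaging over $A$ and applying Lemma A.2, we obtain
$$\mathbb E\max_\lambda\mathbb E_zW^\lambda(R,z)\le\frac2{b\varepsilon}+\frac{1+2\log(1+80\nu^2/\varepsilon^3)}{s_0}.$$
By (A.4), $P_-$ is at most this quantity divided by $\varepsilon$. The theorem follows from (A.2) and $\log(1/\varepsilon)\le1/\varepsilon$. $\square$

## Appendix B: Proofs of the Lower Bounds

We construct patterns on $[N]$. In the i.i.d. case the samples are uniform on $[N]$, and we count only outcomes in which they are distinct. Theorem 4.1 then transfers each single-feature bound to the Lasso, with samples drawn uniformly from the rows of $(X,y)$.

LEMMA B.1. *There is an absolute constant $0<c_1\le1$ with the following property. Mark $g$ samples of $T$, where $1\le g\le n/2$. Let $h(D)=1$ exactly when $D$ contains at most $t$ marked samples. If $|t-gb/n|\le c_1\sqrt g$, then deleting a marked sample raises $\Pi$ by at least $(c_1\sqrt g-|t-gb/n|)/g$.*

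**Proof:** Let $Y$ count the marked samples in a uniform $D$, and put $\bar y=\mathbb EY=gb/n$. By symmetry, every marked deletion causes the same increase $d$. Counting the marked samples outside $D$ gives $\mathbb E[h\,(g-Y)]=g(1-b/n)(\Pi(T)+d)$. Thus
$$g(1-b/n)\,d=\mathbb E[h\,(\bar y-Y)]\ge\tfrac12\mathbb E|Y-\bar y|-|t-\bar y|.$$
The hypergeometric variance of $Y$ is at least $g/10$, and (A.1) gives $\mathbb E(Y-\bar y)^4\le Cg^2$. Hölder's inequality now gives $\mathbb E|Y-\bar y|\ge2c_1\sqrt g$ for an absolute $c_1$. $\square$

We take $\varepsilon_0=\min\{c_1/20,\,1/512\}$.

**Proof of Theorem 3.1 (lower bound):** Let $T=[n]$, and set
$$g=\lfloor\min\{(c_1/\varepsilon)^2,\,n/2\}\rfloor,\qquad J=\min\{\lfloor m/k\rfloor,\lfloor n/g\rfloor\}.$$
Choose $J$ disjoint groups of $g$ samples. Assign $k$ grid points to each group, and use there the rule of Lemma B.1 with $t=gb/n$. Put $h^\lambda=0$ elsewhere.

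On $T$, all assigned grid points have the same selection probability. Deleting a member of any group raises $k$ of them by at least $\varepsilon$. Hence $\delta(T)\ge Jg/n\ge c\min\{1,m/(kn\varepsilon^2)\}$. $\square$

**Proof of Theorem 3.2 (lower bound):** It suffices to attain each of the two terms separately.

*The first term.* Let $M=\lfloor\min\{(c_1/(4\varepsilon))^2,n/4\}\rfloor\ge25$. Take $N$ to be a multiple of $n$, and mark a fraction $M/n$ of $[N]$.

Given that $Z_n$ is marked, the number $g$ of marked samples has mean in $[M,M+1]$ and variance at most $M$. With probability at least $3/4$, it lies in an interval of length $4\sqrt M$ contained in $[M/2,2M]$. Some subinterval of length at most $c_1\sqrt M/4$ therefore has probability at least $c_1/32$. Choose $g_0$ in it, and use the rule of Lemma B.1 with $t=g_0b/n$ at every grid point.

When $g$ is in this subinterval, deleting $Z_n$ raises the score by at least
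$$\frac{c_1\sqrt{M/2}-c_1\sqrt M/8}{2M}\ge\frac{c_1}{4\sqrt M}\ge\varepsilon .$$
Repeated samples have probability at most $n^2/N$. For large $N$ we obtain $\mathbb E\delta\ge cM/n$, which has order $\min\{1,1/(n\varepsilon^2)\}$.

*The second term.* We may assume $\varepsilon\ge n^{-1/2}$ and $\log(m/k)\ge1/\varepsilon$, since otherwise the first construction already gives $c\Gamma$. Set
$$\ell=\min\Big\{k,\Big\lfloor\frac1{16\varepsilon}\Big\rfloor\Big\},\qquad v=\Big\lfloor\frac k\ell\Big\rfloor,\qquad r=\Big\lfloor\log_4\frac1{4\ell\varepsilon}\Big\rfloor\ge1,$$
$$\mu=\min\Big\{\log\frac mk,\ \frac n{\ell r}\Big\},\qquad J=\Big\lfloor\frac{\ell e^\mu}8\Big\rfloor .$$
Since $r\le4^{r-1}$, we have $\ell r\le1/(16\varepsilon)\le n\varepsilon/16$. Thus $\mu\ge1/\varepsilon\ge512$. Also $k/2\le\ell v\le k$ and $Jv\le m$.

If $\ell=k$, then $1/(k\varepsilon)\ge16$ and $r\ge\frac13\log_4(1/(k\varepsilon))$. Otherwise $\ell\ge1/(32\varepsilon)$. In both cases,
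$$\ell r\ge c\,k\log(1+1/(k\varepsilon)).\tag{B.1}$$

Take $N\ge n^2$, and draw independent random hypergraphs $H_1,\dots,H_J$ on $[N]$. Each $r$-subset is an edge independently with probability $\pi$, where $(1-\pi)^{\binom{n-1}r}=e^{-\mu}$. Assign $v$ grid points to each $H_j$. At these points, let $h^\lambda(D)=1$ exactly when $D$ contains no edge of $H_j$. Put $h^\lambda=0$ elsewhere.

Fix distinct samples $T$, and let $R=T\setminus n$. Call an index $j$

- *empty* if $R$ contains no edge of $H_j$;
- *single* if $R$ contains exactly one edge of $H_j$;
- *broken* if it is empty but $T$ contains an edge of $H_j$.

These events have probabilities $e^{-\mu}$, at least $\mu e^{-\mu}$, and $\kappa e^{-\mu}$, respectively, where
$$\kappa=1-e^{-\mu r/(n-r)}\in\Big[\frac{\mu r}{2n},\ \frac2\ell\Big].$$
Let $E$ be the event that exactly one index is broken, at most $\ell$ are empty, and at least $2\ell$ are single.

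Condition on a given index being broken. By Markov's inequality, another is broken with probability at most $1/4$, and at least $\ell$ others are empty with probability at most $1/8$. The number of single indices is binomial with mean at least $\mu\ell/16\ge32\ell$. By Chebyshev's inequality, it is below $2\ell$ with probability at most $1/8$. Summing over the broken index,
$$P(E)\ge\tfrac12J\kappa e^{-\mu}\ge\frac{\ell r\mu}{64n}.\tag{B.2}$$

Let $\alpha=\prod_{i=0}^{r-1}(b-i)/(n-i)\ge4^{-r}$ be the probability that a subsample of $T$ contains a given $r$-subset of $T$. The corresponding probability for $R$ is $\alpha'=\alpha n/(n-r)$.

On $E$, let $xk\le k$ be the number of grid points assigned to empty indices. On $R$, these points have selection probability $1$. At least $k$ others have probability $1-\alpha'$, and no remaining point has more. On $T$, only $xk-v$ points have probability $1$, and the rest have at most $1-\alpha$. Therefore
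$$\mathcal S(R)=1-(1-x)\alpha',\qquad\mathcal S(T)\le1-(1-x+v/k)\alpha,$$
and
$$\mathcal S(R)-\mathcal S(T)\ge\alpha\Big(\frac1{2\ell}-\frac r{n-r}\Big)\ge\frac{4^{-r}}{4\ell}\ge\varepsilon .$$

The samples are distinct with probability at least $1/2$. By (B.2) and averaging, some fixed choice of hypergraphs has
$$\mathbb E\delta\ge\frac1{128}\min\Big\{1,\ \frac{\ell r}n\log\frac mk\Big\}.$$
Together with (B.1), this completes the proof. $\square$

**Proof of Theorem 3.3 (lower bound):** Extend the patterns above by zero to subsamples with repeats. Taking $u$ identical features that follow the first construction gives $cu/(n\varepsilon^2)$.

For the other term, take the pattern of Theorem 3.2 at tolerance $\varepsilon_0$. Since $k\log(1+1/(k\varepsilon_0))\ge1$, its score moves by $\varepsilon_0$ with probability at least $c\log(m/k)/n$. Form $u$ groups of $Q=\lfloor\varepsilon_0/\varepsilon\rfloor$ features. On each run, the selector picks one feature uniformly from each group, and reports these features at the grid points where $h^\lambda(D)=1$.

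Then $u_\Lambda\le u$, and each of the $uQ$ scores is the original score divided by $Q$. All of them move by at least $\varepsilon$ whenever the original moves by at least $\varepsilon_0$. This gives $cu\log(m/k)/(n\varepsilon)$. $\square$

## Appendix C: Proof of Theorem 4.1

We prescribe a residual for each pair $(D,\lambda_j)$ and add one auxiliary column that produces it. A small perturbation of this residual decides whether the first feature enters.

Let $y=2\lambda_1\mathbf 1$, $t_j=2\lambda_1/\lambda_j\ge2$ and $\alpha_j=\sqrt{t_j-1}$. The $\alpha_j$ are distinct. We use small parameters $\zeta,\kappa,\gamma\in(0,1)$. The first column is $x(z)=(1+\zeta z)/b$ for $z\in[N]$.

For each $b$-subset $D$, let $\mathbf 1_D$ be its indicator vector and put $c_D=1/\langle x,\mathbf 1_D\rangle$. Let $v_D$ be the unit vector supported on $D$ obtained by centering and normalizing $(z)_{z\in D}$. Since $b\ge3$, there is a unit vector $u_D$ supported on $D$ and orthogonal to $\mathbf 1_D$ and $v_D$. Then $\langle x,u_D\rangle=0$ and $\langle x,v_D\rangle>0$.

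With $\sigma_{D,j}=2h^{\lambda_j}(D)-1$, define
$$\rho_{D,j}=\Big(c_D+\frac{\gamma^2\log\alpha_j}b\Big)\mathbf 1_D+\gamma\big(\alpha_ju_D+\kappa\sigma_{D,j}v_D\big),\qquad a_{D,j}=t_j\mathbf 1_D-\rho_{D,j}.$$

LEMMA C.1. *The parameters can be chosen so that, for all $(D,j)$:*

1. *$\langle a_{D,j},\rho_{D,j}\rangle$ is positive and exceeds $|\langle a_{D,j},\rho_{D',l}\rangle|$ for every $(D',l)\ne(D,j)$;*
2. *$\langle x,\rho_{D,j}\rangle>1$ if $\sigma_{D,j}=1$, and $0<\langle x,\rho_{D,j}\rangle<1$ if $\sigma_{D,j}=-1$.*

**Proof:** As $\zeta,\gamma\to0$, uniformly in $\kappa$,
$$\langle a_{D,j},\rho_{D',l}\rangle\to(t_j-1)\,|D\cap D'|.$$
For small $\zeta,\gamma$, this proves part 1 when $D'\ne D$, and shows that the inner products with $D'=D$ are positive. For $l\ne j$, expansion gives
$$\langle a_{D,j},\rho_{D,l}-\rho_{D,j}\rangle=\gamma^2\Big[(t_j-c_D)\log\frac{\alpha_l}{\alpha_j}-\alpha_j(\alpha_l-\alpha_j)-\kappa^2\sigma_{D,j}(\sigma_{D,l}-\sigma_{D,j})\Big]+O(\gamma^4).$$
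As $\zeta,\kappa\to0$, the bracket tends to $\alpha_j^2(\log\vartheta-\vartheta+1)<0$, where $\vartheta=\alpha_l/\alpha_j\ne1$. Fix small $\zeta,\kappa>0$ for which all these finitely many brackets are negative. Part 1 then holds for all sufficiently small $\gamma$. So does part 2, because
$$\langle x,\rho_{D,j}\rangle=1+\gamma\kappa\sigma_{D,j}\langle x,v_D\rangle+O(\gamma^2).\qquad\square$$

**Proof of Theorem 4.1 (Lasso Realization):** For each $(D,j)$, add the column $a_{D,j}/\langle a_{D,j},\rho_{D,j}\rangle$.

Fix $(D,j)$. Let $w^\circ$ put the positive coefficient $\lambda_j\langle a_{D,j},\rho_{D,j}\rangle$ on its column and zero on all others. Its residual on $D$ is $\lambda_j\rho_{D,j}$. By part 1 of Lemma C.1, this residual has inner product $\lambda_j$ with the active column. Its inner product with every other auxiliary column is less than $\lambda_j$ in absolute value. Thus $w^\circ$ is optimal among vectors with $w_1=0$.

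If $h^{\lambda_j}(D)=0$, part 2 shows that the optimality condition for the first column holds strictly. Hence $w^\circ$ solves the full problem. All minimizers have the same residual, so all have $w_1=0$.

If $h^{\lambda_j}(D)=1$, part 2 shows that $w^\circ$ violates that condition. Then $w^\circ$ is not a minimizer, and neither is any other vector with $w_1=0$. This completes the proof. $\square$
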